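\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cb}{_{\mathrm{cb}}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal dimension and optimal semidefinite formulations\\ for the completely bounded norm of a tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gribling and Laurent wrote the completely bounded norm of a $t$-tensor on $\R^n$ as a semidefinite program, and deduced that it is attained by orthogonal matrices of size $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$. We determine the least size that suffices for all tensors, for every $n\ge2$ and every $t$. For odd $t$ it is $n^{(t-1)/2}$. For even $t$ it is the largest $d$ with $\binom{d+1}{2}\le n^{t/2}+\frac{n^t-1}{n+1}$. We also give a semidefinite program with blocks of size $2n^{\lfloor t/2\rfloor}$ and at most $3n^t$ scalar variables, which saves a factor of order $n$ in both quantities when $t$ is odd. We prove that, for all $n,t\ge 2$, no semidefinite representation of the unit ball improves on its largest block, its total size or its number of variables by more than a factor of four.
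\end{abstract}

\section{Introduction}

Let $n\ge2$ and let $T=(T_{i_1,\ldots,i_t})$ be a real tensor with indices in $[n]=\{1,\ldots,n\}$. For a positive integer $d$ set
\begin{equation}\label{eq:def}
\|T\|_{(d)}=\max\Big\{\Big\|\sum_{i_1,\ldots,i_t=1}^n T_{i_1,\ldots,i_t}\,U_1(i_1)\cdots U_t(i_t)\Big\| \ :\ U_j(i)\in O(d)\Big\},
\end{equation}
with $\|\cdot\|$ the operator norm and $O(d)$ the orthogonal group. These numbers are nondecreasing in $d$, and their supremum is the \emph{completely bounded norm} $\|T\|\cb$. We write $d(n,t)$ for the least $d$ such that $\|T\|_{(d)}=\|T\|\cb$ for every $T$.

The main theorem of Gribling and Laurent~\cite{GL19} makes two assertions: $\|T\|\cb$ is the value of a semidefinite program (SDP) with one matrix variable of size $n^{\lfloor t/2\rfloor}+n^{\lceil t/2\rceil}$, and $d(n,t)$ is at most this size. We prove sharp forms of both. Our main result (Theorem~\ref{thm:main}) is the formula
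\begin{equation}\label{eq:main}
d(n,t)=\begin{cases}
n^{(t-1)/2} & \text{if $t$ is odd},\\[1ex]
\max\Big\{d\in\mathbb N:\ \dbinom{d+1}{2}\le n^{t/2}+\dfrac{n^t-1}{n+1}\Big\} & \text{if $t$ is even},
\end{cases}
\end{equation}
valid for all $n\ge 2$ and $t\ge1$. In particular $d(n,t)=\Theta(n^{(t-1)/2})$ with absolute constants. For $n=10$ and $t=3,4,5,6$ the values are $10,44,100,428$, where the earlier bound gives $110,200,1100,2000$.

On the SDP side, we obtain a formulation whose number of variables is linear in the number $n^t$ of entries of $T$ (Theorem~\ref{thm:sdp}). For odd $t$ it replaces the matrix of~\cite{GL19} by $n$ blocks of size $2n^{(t-1)/2}$; for even $t$ it is the program of~\cite{GL19}. In both cases we show that its size is optimal up to an absolute constant (Theorem~\ref{thm:lower}).

Much of the interest in this norm is due to Arunachalam, Bri\"et and Palazuelos~\cite{ABP19}, who characterized quantum query complexity by minimizing over the tensors with $\|T\|\cb\le1$. There the tensor is itself a variable, so one needs a description of the whole unit ball. Our lower bounds apply to all semidefinite descriptions of that ball. Since~\cite{GL19}, Escudero Guti\'errez~\cite{EG24} has found SDPs with $\mathrm{poly}(n)^t$ variables that cover forms on matrix algebras and return a Christensen--Sinclair factorization. Shen et al.~\cite{SWYZZ26} give small semidefinite certificates for noncommutative polynomials that have a short finite-state description.

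For $t=2$, the upper bound in~\eqref{eq:main} is Tsirelson's bound on the rank of extreme bipartite correlation matrices~\cite{Tsi93}. A proof, and rectangular examples meeting the bound, are given in~\cite{GdLL17}. We claim no novelty for $t\le 2$. For $t\ge3$ we know of no earlier determination of $d(n,t)$, even of its order of growth. The main difficulty is the lower bound for even $t$. Section~\ref{sec:compare} compares our results with what general rank bounds give.

\section{Preliminaries}

We write $\cS^k$ for the real symmetric $k\times k$ matrices and $\cS^k_+$ for the positive semidefinite ones. Matrix spaces carry the inner product $\langle A,B\rangle=\Tr(A\tp B)$, with norm $\|\cdot\|_F$. For real $x$ put
\[
\tau(x)=x(x+1)/2 .
\]
Thus $\dim\cS^k=\tau(k)$, and $\tau$ is increasing on $[0,\infty)$ and nonnegative at every integer. The Stiefel manifold $\St(d,N)=\{V\in\R^{d\times N}:V\tp V=I\}$ has dimension $dN-\tau(N)$ and is connected if $d>N$.

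Two facts from linear algebra are used. Matrices $B,B'$ of the same format satisfy $B\tp B=(B')\tp B'$ exactly when $B=UB'$ for an orthogonal $U$. For $X,Y\succeq0$, the matrix $\left(\begin{smallmatrix}X&R\\R\tp&Y\end{smallmatrix}\right)$ is positive semidefinite exactly when $R=X^{1/2}CY^{1/2}$ for some $C$ with $\|C\|\le1$.

A \emph{semidefinite representation} of a convex set, with \emph{block sizes} $k_1,\ldots,k_q$, expresses the set as a linear image of an affine section of $\cS^{k_1}_+\times\cdots\times\cS^{k_q}_+$. An affine section of the set inherits a representation with the same block sizes. We rely on three published results.
\begin{itemize}
\item[(R1)] A compact convex set with $0$ in its interior has a representation with given block sizes if and only if its polar has one~\cite[Section~2]{GPT13}.
\item[(R2)] Every representation of $\cS^k_+$ has a block of size at least $k$~\cite[Corollary~6]{Ave19}.
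\item[(R3)] In every representation of a polytope of dimension $k\ge1$, the block sizes sum to at least $k+1$~\cite{GRT13}.
\end{itemize}

We also use the basic properties of the dimension of semialgebraic sets~\cite[Sections~2.8 and~9.3]{BCR98}. The dimension of a finite union is the maximum of the dimensions, and for manifolds it is the usual dimension. If the nonempty fibres of a semialgebraic map $f$ on $S$ have dimension at most $a$, then $\dim S\le\dim f(S)+a$, with equality if they all have dimension $a$.

\section{Semidefinite programs of optimal size}

We begin by recasting the Gram matrix conditions of~\cite{GL19} in recursive form. We then derive the smaller program, and finally show that its size cannot be reduced by more than a constant factor.

\subsection{A recursive description of the Gram matrices}

Index $\cS^{n^k}$ by $[n]^k$. For $k\ge1$, split $X\in\cS^{n^k}$ into blocks $X_{ij}$ ($i,j\in[n]$) according to the first coordinate of the indices. Define
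\[
\cL_0=\{0\}\subseteq\cS^1,\qquad \cL_k=\{X\in\cS^{n^k}:\ X_{11}=\cdots=X_{nn}\in\cL_{k-1}\},
\]
and
\[
\cE_k=(I+\cL_k)\cap\cS_+^{n^k},\qquad \cD_k=\cL_k^\perp,\qquad m_k=\dim\cD_k .
\]
The matrices in $\cL_k$ have zero diagonal. Hence those in $\cE_k$ have unit diagonal, and $\cD_k$ contains all diagonal matrices. Moreover $\langle P,X\rangle=\Tr P$ for $P\in\cD_k$ and $X\in\cE_k$. We have $m_0=1$ and
\begin{equation}\label{eq:m}
m_k=m_{k-1}+(n-1)\,\tau(n^{k-1}),\qquad\text{whence}\qquad 2m_k-1=n^k+\frac{n^{2k}-1}{n+1}.
\end{equation}

\begin{lemma}[{\cite{GL19}}]\label{lem:gram}
A matrix $B\in\R^{d\times n^k}$ satisfies $B\tp B\in\cE_k$ if and only if there are a unit vector $v\in\R^d$ and matrices $U_j(i)\in O(d)$ such that, for all $i_1,\dots,i_k$, column $(i_1,\ldots,i_k)$ of $B$ equals $U_1(i_1)\cdots U_k(i_k)v$.
\end{lemma}
\begin{proof}
For $k=0$ both conditions say that $B$ is a unit vector. For $k\ge1$ write $B=[B_1\ \cdots\ B_n]$. Then $B\tp B\in\cE_k$ means that the matrices $B_i\tp B_i$ are equal and lie in $\cE_{k-1}$. Equivalently, $B_i=U_1(i)B'$ with $U_1(i)\in O(d)$ and $(B')\tp B'\in\cE_{k-1}$. Now apply induction to $B'$.
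\end{proof}

\subsection{Splitting the tensor at its middle index}

From now on $s=\lfloor t/2\rfloor$ and $p=n^{t-2s}$, so that $p=1$ for even $t$ and $p=n$ for odd $t$. We arrange $T$ in matrices $M_1,\ldots,M_p$ of size $n^s\times n^s$. The entry $T_{i_1,\ldots,i_t}$ is placed in row $(i_s,\ldots,i_1)$ and column $(i_{t-s+1},\ldots,i_t)$, in the matrix $M_1$ if $t$ is even and in $M_{i_{s+1}}$ if $t$ is odd. Put
\[
\cF_d=\{A\in\R^{d\times n^s}:A\tp A\in\cE_s\}.
\]
Write the operator norm in~\eqref{eq:def} as a maximum of $\langle u,\cdot\,v\rangle$ over unit vectors. Let $A$ have the columns $U_s(i_s)\tp\cdots U_1(i_1)\tp u$, and let $B$ have the columns $U_{t-s+1}(i_{t-s+1})\cdots U_t(i_t)v$. Lemma~\ref{lem:gram} gives
\begin{align}
\|T\|_{(d)}&=\max\big\{\langle M_1,A\tp B\rangle:\ A,B\in\cF_d\big\}&&(t\text{ even}),\label{eq:even}\\
\|T\|_{(d)}&=\max\Big\{\sum_{i=1}^n\langle M_i,A\tp U(i)B\rangle:\ A,B\in\cF_d,\ U(i)\in O(d)\Big\}&&(t\text{ odd}).\label{eq:odd}
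\end{align}
In~\eqref{eq:odd} the matrices $U(i)$ can be optimized independently of one another, so each can be given its own block. This leads to the primal program
\begin{equation}\label{eq:P}
\max\Big\{\sum_{i=1}^p\langle M_i,R_i\rangle:\ X,Y\in I+\cL_s,\ \begin{pmatrix}X&R_i\\R_i\tp&Y\end{pmatrix}\succeq0\ \ (i\in[p])\Big\}
\end{equation}
and its dual
\begin{equation}\label{eq:D}
\min\Big\{\frac12\sum_{i=1}^p\Tr(P_i+Q_i):\ \sum_iP_i,\ \sum_iQ_i\in\cD_s,\ \begin{pmatrix}P_i&-M_i\\-M_i\tp&Q_i\end{pmatrix}\succeq0\ \ (i\in[p])\Big\}.
\end{equation}

\begin{theorem}\label{thm:sdp}
Both \eqref{eq:P} and \eqref{eq:D} attain their optimal value, which is $\|T\|\cb$. If $t$ is odd, then $\|T\|\cb=\|T\|_{(n^s)}$.
\end{theorem}
\begin{proof}
The choice $X=Y=I$, $R_i=0$ is strictly feasible for~\eqref{eq:P}. Taking all $P_i,Q_i$ equal to a large multiple of $I$ is strictly feasible for~\eqref{eq:D}. So the two programs attain a common value $\omega$. For even $t$, factoring the matrix in~\eqref{eq:P} as $[A\ B]\tp[A\ B]$ and using~\eqref{eq:even} gives $\omega=\|T\|\cb$.

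Let $t$ be odd. A feasible point of~\eqref{eq:odd} gives the feasible point $X=A\tp A$, $Y=B\tp B$, $R_i=A\tp U(i)B$ of~\eqref{eq:P}, so $\|T\|\cb\le\omega$. Conversely, take an optimal solution of~\eqref{eq:P} and put $A=X^{1/2}$ and $B=Y^{1/2}$. Then $A,B\in\cF_{n^s}$, and $R_i=A\tp C_iB$ with $\|C_i\|\le1$. By the singular value decomposition, a linear function on the square matrices of norm at most one is maximized at an orthogonal matrix. Replacing each $C_i$ by such a maximizer shows that $\omega\le\|T\|_{(n^s)}\le\|T\|\cb$.
\end{proof}

\subsection{Lower bounds on the size of a semidefinite representation}

Let $\cB=\{T:\|T\|\cb\le1\}$. Bounding the objective of~\eqref{eq:D} by $1$ gives a representation of $\cB$. One may even require the objective to equal $1$, since a nonnegative multiple of $I$ can be added to $P_1$. The projection of the feasible region of~\eqref{eq:P} onto $(R_1,\ldots,R_p)$ is compact and convex with support function $\|\cdot\|\cb$, so it is the polar $\cB^\circ$. Both representations have $p$ blocks of size $2n^s$.

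To bound all other representations, we find a section of $\cB$ that generates a large positive semidefinite cone. Assume $t\ge2$ and put $N=n^{s-1}$. Let $\Pi$ be the orthogonal projection of $\R^{n^s}=(\R^N)^n$ onto
\[
F=\{(x_1,\ldots,x_n):x_1+\cdots+x_n=0\},
\]
and let $\cS(F)=\{W\in\cS^{n^s}:W=\Pi W\Pi\}$. For $W\in\cS(F)$, let $T_W$ be the tensor with $M_1=I-W$ and $M_i=0$ for $i>1$.

\begin{lemma}\label{lem:cone}
The compact convex set $\mathcal C=\{W\in\cS(F):\|T_W\|\cb\le n^s\}$ generates the cone of positive semidefinite matrices in $\cS(F)$.
\end{lemma}
\begin{proof}
For $A,B\in\cF_d$ and $U\in O(d)$ we have $\langle M_1,A\tp UB\rangle=\langle AM_1,UB\rangle\le n^s\|M_1\|$. Therefore $\mathcal C$ contains every $W\in\cS(F)$ with $0\preceq W\preceq I$.

It remains to show that each $W\in\mathcal C$ is positive semidefinite. Taking $Y=R_1=X$ in~\eqref{eq:P} gives $\langle W,X\rangle\ge0$ for all $X\in\cE_s$. Let $G\in\cS(F)$ be positive definite on $F$, and define the symmetric matrix $L$ by its blocks $L_{ij}=G_{ij}-\frac12(G_{ii}+G_{jj})$. Its diagonal blocks vanish, and $\Pi L\Pi=G$. The matrix $X_0=n(I-\Pi)$ has kernel $F$, and all its blocks equal $I_N$. By a Schur complement, $X_0+\epsilon L$ is positive definite for small $\epsilon>0$. Its diagonal blocks equal $I_N$, so it lies in $\cE_s$. Hence
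\[
0\le\langle W,X_0+\epsilon L\rangle=\epsilon\langle W,G\rangle .
\]
As $G$ was arbitrary, $W\succeq0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,t\ge2$. The block sizes of any semidefinite representation of $\cB$ or of $\cB^\circ$ satisfy
\[
\max_i k_i\ge\Big(1-\frac1n\Big)n^{\lfloor t/2\rfloor},\qquad \sum_ik_i>n^{\lceil t/2\rceil},\qquad \sum_i\tau(k_i)\ge n^t .
\]
For \eqref{eq:P} and \eqref{eq:D} these quantities are $2n^{\lfloor t/2\rfloor}$, $2n^{\lceil t/2\rceil}$ and at most $3n^t$.
\end{theorem}
\begin{proof}
By (R1), both sets have a representation over $K=\prod_i\cS^{k_i}_+$. The set $\mathcal C$ is an affine image of an affine section of $\cB$, so $\mathcal C=\{W_0+\pi(x):x\in K,\ \mathcal Ax=b\}$ for some linear maps $\pi,\mathcal A$. Since $\mathcal C$ is nonempty and bounded, $\pi(x)=0$ whenever $x\in K$ and $\mathcal Ax=0$. The cone generated by $\mathcal C$ is therefore
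\[
\{\lambda W_0+\pi(x):\ x\in K,\ \lambda\ge0,\ \mathcal Ax=\lambda b\}.
\]
This representation uses only one additional block, of size one. Lemma~\ref{lem:cone} and (R2) give $\max_ik_i\ge\dim F=(n-1)n^{s-1}$.

Next, intersect $\cB^\circ$ with the subspace where all $R_i$ are diagonal. Feasibility in~\eqref{eq:P} forces the entries of $R_i$ into $[-1,1]$, and all diagonal matrices with such entries are feasible with $X=Y=I$. The section is thus a cube of dimension $pn^s=n^{\lceil t/2\rceil}$, and (R3) gives the second bound. The third holds because $\dim\cB=n^t$. Finally, $p\,\tau(2n^s)=2n^t+n^{t-s}\le3n^t$.
\end{proof}

\section{The dimension in which the norm is attained}

We now prove~\eqref{eq:main}. For odd $t$ an explicit tensor does the job. For even $t$ we reduce the problem to the existence of two matrices for which a certain linear map is surjective and has a positive definite element in its kernel. We then find such matrices by counting dimensions.

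\subsection{Tensors of odd order}

\begin{lemma}\label{lem:odd}
We have $d(n,2s+1)=n^s$.
\end{lemma}
\begin{proof}
The upper bound is in Theorem~\ref{thm:sdp}. Let $\Omega\in O(n^s)$ be a direct sum of plane rotations through distinct angles in $(0,\pi)$, with one further block $(1)$ if $n^s$ is odd. Every symmetric matrix commuting with $\Omega$ is diagonal. Indeed, it is block diagonal because the blocks of $\Omega$ have disjoint spectra, and it is scalar on each $2\times 2$ block because the rotations have no invariant line.

Take $M_1=I$, $M_2=\Omega$ and $M_i=0$ for $i>2$. The objective in~\eqref{eq:odd} is
\[
\langle A,U(1)B\rangle+\langle A\Omega,U(2)B\rangle\le2n^s,
\]
because $\|A\|_F^2=\|B\|_F^2=n^s$. The bound is reached by $A=B=U(1)=I$ and $U(2)=\Omega$. In any dimension $d$, equality forces $A=U(1)B$ and $A\Omega=U(2)B$. Then $A\tp A=B\tp B=\Omega\tp A\tp A\Omega$, so $A\tp A$ is diagonal. Having unit diagonal, it equals $I$, and thus $d\ge n^s$.
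\end{proof}

\subsection{Tensors of even order: reduction to a linear map}

In the rest of the proof $t=2s$ and $M=M_1$. For $A,B\in\cF_d$ consider
\[
\Phi_{A,B}:\cD_s\times\cD_s\to\cS^d,\qquad \Phi_{A,B}(P,Q)=APA\tp-BQB\tp .
\]
The orthogonal complement of its image is
\begin{equation}\label{eq:coker}
(\im\Phi_{A,B})^\perp=\{H\in\cS^d:\ A\tp HA\in\cL_s,\ B\tp HB\in\cL_s\}.
\end{equation}
The upper bound comes from the perturbation argument of Barvinok and Pataki~\cite{Bar95,Pat98}, with the saving of one dimension that appears in Tsirelson's bound.

\begin{lemma}\label{lem:upper}
Every $2s$-tensor $T$ satisfies $\|T\|\cb=\|T\|_{(d)}$ for some $d$ with $\tau(d)\le2m_s-1$.
\end{lemma}
\begin{proof}
We may assume $T\ne0$. Choose an optimal matrix for~\eqref{eq:P} of least rank $d$, and write it as $[A\ B]\tp[A\ B]$ with $A,B\in\cF_d$. By~\eqref{eq:even}, $\|T\|_{(d)}=\|T\|\cb$.

Suppose that~\eqref{eq:coker} contains some $H\ne0$. Then $[A\ B]\tp(I+\epsilon H)[A\ B]$ is feasible whenever $I+\epsilon H\succeq0$. Its objective value is affine in $\epsilon$ and has a local maximum at $0$, so it is constant. Choosing $\epsilon$ with $I+\epsilon H$ positive semidefinite and singular contradicts the minimality of $d$. Hence $\Phi_{A,B}$ is surjective.

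Let $(P,Q)$ be optimal for~\eqref{eq:D}; it is nonzero because $M\neq0$. Complementary slackness gives $PA\tp=MB\tp$ and $QB\tp=M\tp A\tp$. Thus $APA\tp=AMB\tp=BQB\tp$, and $\Phi_{A,B}$ has a nonzero kernel. It follows that $\tau(d)\le2m_s-1$.
\end{proof}

The next lemma is a converse. For $t=2$, dual certificates of this kind are used in~\cite{GdLL17}, following Tsirelson and Connelly--Gortler~\cite{CG17}.

\begin{lemma}\label{lem:rigid}
Let $A,B\in\cF_d$. Suppose that $\Phi_{A,B}$ is surjective and that $\Phi_{A,B}(P,Q)=0$ for some positive definite $P,Q\in\cD_s$. Then $d(n,2s)\ge d$.
\end{lemma}
\begin{proof}
Put $\rho=APA\tp=BQB\tp$. If $\rho x=0$, then $A\tp x=B\tp x=0$, so $xx\tp$ lies in~\eqref{eq:coker} and $x=0$. Hence $\rho\succ0$. The matrices $W_A=P^{1/2}A\tp\rho^{-1/2}$ and $W_B=Q^{1/2}B\tp\rho^{-1/2}$ have orthonormal columns. Let $T$ be the tensor with
\[
M=P^{1/2}W_AW_B\tp Q^{1/2}.
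\]
Given $\tilde A,\tilde B\in\cF_{d'}$, put $a=\tilde AP^{1/2}$ and $b=\tilde BQ^{1/2}$. Then $\|a\|_F^2=\langle P,\tilde A\tp\tilde A\rangle=\Tr P=\langle P,A\tp A\rangle=\Tr\rho$, and likewise $\|b\|_F^2=\Tr\rho$. Therefore
\[
\langle M,\tilde A\tp\tilde B\rangle=\langle aW_A,bW_B\rangle\le\|a\|_F\|b\|_F=\Tr\rho .
\]
For $(\tilde A,\tilde B)=(A,B)$ we have $aW_A=bW_B=\rho^{1/2}$, so $\|T\|\cb=\Tr\rho$.

Suppose that equality holds for $(\tilde A,\tilde B)$. Then $aW_A=bW_B$, $a=aW_AW_A\tp$ and $b=bW_BW_B\tp$. With $C=aW_A\rho^{-1/2}\in\R^{d'\times d}$ these identities give $\tilde A=CA$ and $\tilde B=CB$. Differences of elements of $\cE_s$ lie in $\cL_s$, so $C\tp C-I$ belongs to~\eqref{eq:coker}. Hence $C\tp C=I_d$ and $d'\ge d$.
\end{proof}

\subsection{Isometries with a prescribed compression}

We shall take $A$ and $B$ to be block rows of isometries. By~\eqref{eq:coker}, failure of surjectivity then yields a matrix $H$ whose compressions by the blocks of $A$ all agree, and likewise for $B$. The following lemma bounds the dimension of the set of isometries that give one compression.

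\begin{lemma}\label{lem:fibre}
Let $d>N$ and $e=d-N$. Let $H\in\cS^d$ have distinct eigenvalues $\lambda_1,\ldots,\lambda_q$ with multiplicities $\delta_1,\ldots,\delta_q$. For $X\in\cS^N$ put $\nu_\ell=\dim\ker(X-\lambda_\ell I)$ and
\begin{equation}\label{eq:j}
j_\ell=\max\big\{0,\ \lfloor(\delta_\ell+\nu_\ell-e)/2\rfloor\big\}.
\end{equation}
If the set $\mathcal Y=\{V\in\St(d,N):V\tp HV=X\}$ is nonempty, then $j_\ell\le\nu_\ell$ for all $\ell$, and
\[
\dim\mathcal Y\le\dim\St(d,N)-\tau(N)+\sum_\ell\tau(j_\ell).
\]
\end{lemma}
\begin{proof}
Note that $\dim\St(d,N)-\tau(N)=N(e-1)$.

\emph{Step 1: isometries whose image contains no eigenvector of $H$.} We claim that at such a point $V\in\mathcal Y$ the map $V\mapsto(V\tp V,V\tp HV)$ from $\R^{d\times N}$ to $\cS^N\times\cS^N$ is a submersion. A pair $(Z_0,Z_1)$ orthogonal to the image of the differential satisfies $VZ_0+HVZ_1=0$. Multiplying by $V\tp$ gives $Z_0=-XZ_1$, so $X$ and $Z_1$ commute. Thus $HVZ_1=VZ_1X$, and $\im(VZ_1)$ is $H$-invariant. It contains no eigenvector, so $Z_1=0$ and then $Z_0=0$. The points under consideration therefore form a set of dimension at most $dN-2\tau(N)=N(e-1)$.

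\emph{Step 2: the general case.} Let $E_\ell$ be the eigenspace of $\lambda_\ell$. For $V\in\mathcal Y$ put $K_\ell=\{x:Vx\in E_\ell\}$ and $f_\ell=\dim K_\ell$. The spaces $K_\ell$ are mutually orthogonal, and $K_\ell\subseteq\ker(X-\lambda_\ell I)$. Fix the numbers $f_\ell$. The subspaces $K_\ell$ and the isometries $V|_{K_\ell}:K_\ell\to E_\ell$ range over a set of dimension at most
\[
\sum_\ell\big(f_\ell(\nu_\ell-f_\ell)+f_\ell\delta_\ell-\tau(f_\ell)\big).
\]
Fix these too, and let $K=\bigoplus_\ell K_\ell$. Then $V|_{K^\perp}$ is an isometry into the $H$-invariant space $(VK)^\perp$. The compression of $H$ by it is prescribed, and its image contains no eigenvector. The dimensions of $(VK)^\perp$ and $K^\perp$ still differ by $e$. By Step~1, $V|_{K^\perp}$ ranges over a set of dimension at most $(N-\sum_\ell f_\ell)(e-1)$. So the part of $\mathcal Y$ with the given $f_\ell$ has dimension at most
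\begin{equation}\label{eq:excess}
N(e-1)+\sum_\ell f_\ell\Big(y_\ell-\frac{3f_\ell-1}{2}\Big),\qquad\text{where } y_\ell=\delta_\ell+\nu_\ell-e .
\end{equation}

\emph{Step 3: bounding each summand.} We drop the index $\ell$. The map $(H-\lambda I)V$ sends $\ker(X-\lambda I)$ into $(\im V+E)^\perp$, with kernel of dimension $f$. The target has dimension $e-\delta+f$. Hence $\nu-f\le e-\delta+f$, that is, $y\le2f$. In particular $j\le f\le\nu$.

If $y\le0$, the summand in~\eqref{eq:excess} is at most $0$. If $y\ge1$, the function $f\mapsto f(y-(3f-1)/2)$ is nonincreasing for $f\ge y/2$. Its value at $f=\lceil y/2\rceil$ is $\tau(j)$, both for $y=2j$ and for $y=2j+1$. So the summand is at most $\tau(j)$ in all cases.
\end{proof}

\subsection{Counting the degenerate configurations}

From here on we fix
\[
N=n^{s-1},\qquad m=m_s,\qquad \mu=m_{s-1},\qquad d=\max\{x\in\mathbb N:\tau(x)\le2m-1\},
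\]
and we put $e=d-N$ and $\sigma=2m-\tau(d)\ge1$. By~\eqref{eq:m},
\begin{equation}\label{eq:mN}
m=\mu+(n-1)\tau(N),\qquad 2m-1=nN+\frac{n^2N^2-1}{n+1}.
\end{equation}
We first record the estimates on $d$ that the count requires.

\begin{lemma}\label{lem:num}
We have $N<d\le nN$. If $s\ge2$, then
\begin{equation}\label{eq:dup}
d<nN\qquad\text{and}\qquad 4d\le(6n-5)N+6n-9 .
\end{equation}
If $s\ge2$ and $(n,s)\ne(2,2)$, then with $\alpha=\sqrt{2n}$,
\begin{equation}\label{eq:dlow}
2d\ge N+\alpha(N+1).
\end{equation}
\end{lemma}
\begin{proof}
Since $\tau(N+1)\le2\tau(N)+1\le2m-1$, we have $d>N$. The difference
\[
\tau(nN)-(2m-1)=\frac{(nN-1)\big((n-1)nN-2\big)}{2(n+1)}
\]
is nonnegative, and positive if $s\ge2$. This gives $d\le nN$ and the first part of~\eqref{eq:dup}. The second part follows from the first if $n\ge3$. If $n=2$, it follows from
\[
d(d+1)<\tfrac83N^2+4N<\tfrac{7N+3}{4}\cdot\tfrac{7N+7}{4}.
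\]

For~\eqref{eq:dlow} put $\gamma=n\sqrt{2/(n+1)}$, so that $\gamma\le n$. By the maximality of $d$,
\[
\big(d+\tfrac32\big)^2>2\tau(d+1)\ge4m=\gamma^2N^2+2nN+2-\tfrac2{n+1}\ge(\gamma N+1)^2 .
\]
Thus $2d>2\gamma N-1$, and~\eqref{eq:dlow} holds as soon as $(2\gamma-\alpha-1)N\ge\alpha+1$. For $n=2$ we have $2\gamma-\alpha-1>1/4$, so $N\ge12$ suffices. For $n\ge3$ we have $2\gamma\ge\sqrt3\,\alpha$ and $(5\sqrt3-6)\alpha\ge(5\sqrt3-6)\sqrt6>6$, so $N\ge5$ suffices. The remaining cases are
\[
(n,N,d)=(2,4,7),\ (2,8,13),\ (3,3,7),\ (4,4,11),
\]
where~\eqref{eq:dlow} reads $14\ge14$, $26\ge26$, $14\ge3+4\sqrt6$ and $22\ge4+5\sqrt8$.
\end{proof}

A multiple eigenvalue can enlarge the set in Lemma~\ref{lem:fibre}, but it also restricts the choice of $H$ and $X$. The next inequality balances these effects. For $0\le\nu\le N$ define
\[
\beta(\nu)=\max\big\{0,\ \min\{\tau(\nu)+1,\tau(N)\}-\mu\big\}.
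\]

\begin{lemma}\label{lem:delta}
Let $q\ge2$. Let $\delta_\ell\ge1$ and $\nu_\ell\ge0$ $(\ell\in[q])$ be integers with $\sum_\ell\delta_\ell=d$ and $\sum_\ell\nu_\ell\le N$. Define $j_\ell$ by~\eqref{eq:j}, and assume $j_\ell\le\nu_\ell$ for all $\ell$. Then
\[
\Delta(\delta,\nu):=\sigma+2\max_\ell\beta(\nu_\ell)+\sum_\ell\big(\tau(\delta_\ell)-1-2n\,\tau(j_\ell)\big)>0 .
\]
\end{lemma}
\begin{proof}
Since $\delta_\ell\le d-1$, we have $j_\ell\le N-1$. Call $\ell$ \emph{active} if $j_\ell\ge1$. Indices that are not active contribute nonnegative summands. So we may assume that there is an active index, and then $s\ge2$. For active $\ell$ the number $e+2j_\ell-\nu_\ell$ equals $\delta_\ell$ or $\delta_\ell-1$, so
\begin{equation}\label{eq:mono}
\tau(\delta_\ell)\ge\tau(e+2j_\ell-\nu_\ell).
\end{equation}

If $(n,s)=(2,2)$, then $(N,d,e,\mu,\sigma)=(2,3,1,2,4)$. An active index has $j_\ell=1$ and $\delta_\ell+\nu_\ell\ge3$, so it is unique because $d+N=5$. Either $\delta_\ell=2$, or $\nu_\ell=2$ and $\beta(\nu_\ell)=1$. In both cases $\Delta(\delta,\nu)\ge2$. We may now assume that~\eqref{eq:dlow} holds.

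\emph{Active indices with $\nu_\ell\le N/2$.} Write $j=j_\ell$. Using~\eqref{eq:dlow}, $\alpha\ge2$ and $j\le N/2$, we get
\[
e+2j-\nu_\ell\ \ge\ d-\tfrac32N+2j\ \ge\ \tfrac\alpha2+(\alpha-2)\tfrac N2+2j\ \ge\ \alpha\big(j+\tfrac12\big).
\]
Moreover
\[
\tau\big(\alpha(j+\tfrac12)\big)=2n\,\tau(j)+\tfrac{\alpha^2}{8}+\tfrac{\alpha(2j+1)}{4}\ge2n\,\tau(j)+1 .
\]
By~\eqref{eq:mono}, these indices also contribute nonnegative summands.

\emph{An active index with $\nu_\ell>N/2$.} There is at most one such index, and if there is none we are done. Otherwise~\eqref{eq:mono} gives $\Delta(\delta,\nu)\ge g(j_\ell)$, where
\[
g(j)=\sigma+2\beta(\nu_\ell)+\tau(e+2j-\nu_\ell)-1-2n\,\tau(j).
\]
The coefficient of $j^2$ in $g$ is $2-n\le0$, so $g$ is concave. Also $g(0)\ge\sigma-1\ge0$. Since $1\le j_\ell\le j^*:=\min\{\nu_\ell,N-1\}$, it suffices to prove $g(j^*)>0$. We use the identity $\sigma-2\mu=2(n-1)\tau(N)-\tau(d)$, which follows from~\eqref{eq:mN}.

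If $\nu_\ell=N$, then $\beta(\nu_\ell)\ge\tau(N)-\mu$, and by~\eqref{eq:dup},
\[
g(N-1)\ge2n\big(\tau(N)-\tau(N-1)\big)-\big(\tau(d)-\tau(d-2)\big)-1=2(nN-d)>0 .
\]
Otherwise $\nu_\ell=N-r$ with $1\le r\le(N-1)/2$, and $\beta(\nu_\ell)\ge\tau(N-r)+1-\mu$. Then
\begin{align*}
g(N-r)&\ge1+2(n-1)\big(\tau(N)-\tau(N-r)\big)-\big(\tau(d)-\tau(d-r)\big)\\
&=1+r\Big(2(n-1)N-d-(2n-3)\frac{r-1}{2}\Big)\\
&\ge1+r\Big(\frac{(6n-5)N+6n-9}{4}-d\Big)\ \ge\ 1,
\end{align*}
again by~\eqref{eq:dup}.
\end{proof}

Let $\cV=\St(d,N)^{2n}$. We write its points as pairs $(A,B)$ with $A=[V_1\ \cdots\ V_n]$ and $B=[V_{n+1}\ \cdots\ V_{2n}]$. The diagonal blocks of $A\tp A$ and $B\tp B$ equal $I_N$, so $A,B\in\cF_d$. We bound the dimension of the incidence set
\[
\cI=\{(A,B,H)\in\cV\times\cS^d:\ H\ne0,\ H\perp\im\Phi_{A,B}\}
\]
by stratifying according to the spectrum of $H$. This is modelled on the use of incidence sets, stratified by rank, to study the quadrics containing generic linear subspaces; see~\cite{CCG12}.

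\begin{lemma}\label{lem:inc}
We have $\dim\cI<\dim\cV$.
\end{lemma}
\begin{proof}
Let $(A,B,H)\in\cI$. By~\eqref{eq:coker} there are $X,X'\in\cL_{s-1}$ with $V_i\tp HV_i=X$ for $i\le n$ and $V_i\tp HV_i=X'$ for $i>n$. As $X$ has zero diagonal and $H\ne0$, the matrix $H$ is not scalar. Let $\lambda_1<\cdots<\lambda_q$ be its eigenvalues, so $q\ge2$. Let $\delta_\ell,\nu_\ell,\nu'_\ell$ be the multiplicities of $\lambda_\ell$ in $H,X,X'$. These integers divide $\cI$ into finitely many semialgebraic pieces. We fix a nonempty piece.

The matrix $H$ is determined by $q$ eigenvalues and an orthogonal decomposition of $\R^d$. It therefore ranges over a set of dimension at most
\[
q+\binom d2-\sum_\ell\binom{\delta_\ell}{2}=\tau(d)-\sum_\ell\big(\tau(\delta_\ell)-1\big).
\]

Fix $H$. The matrix $X$ lies in $\cL_{s-1}$, which has dimension $\tau(N)-\mu$. Each $\ell$ gives another bound. If $\nu_\ell=N$, then $X$ is determined. If $\nu_\ell<N$, then $X$ is determined by $\ker(X-\lambda_\ell I)$ and its restriction to the orthogonal complement. The trace of this restriction is prescribed, since $\Tr X=0$. This leaves at most
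\[
\nu_\ell(N-\nu_\ell)+\tau(N-\nu_\ell)-1=\tau(N)-\tau(\nu_\ell)-1
\]
dimensions. Altogether, $X$ ranges over a set of dimension at most $\tau(N)-\mu-\max_\ell\beta(\nu_\ell)$.

Given $H$ and $X$, Lemma~\ref{lem:fibre} applies to each of $V_1,\ldots,V_n$. Using $m=\mu+(n-1)\tau(N)$, we find that for fixed $H$ the matrix $A$ ranges over a set of dimension at most
\[
n\dim\St(d,N)-m-\max_\ell\beta(\nu_\ell)+n\sum_\ell\tau(j_\ell).
\]
The same holds for $B$, with $\nu'$ in place of $\nu$. Adding the three bounds, the piece has dimension at most
\[
\dim\cV-\tfrac12\big(\Delta(\delta,\nu)+\Delta(\delta,\nu')\big).
\]
Lemma~\ref{lem:fibre} supplies the hypothesis $j_\ell\le\nu_\ell$ of Lemma~\ref{lem:delta}, for both $\nu$ and $\nu'$. So both terms in the parentheses are positive.
\end{proof}

\subsection{The exact dimension}

Lemma~\ref{lem:inc} implies that $\Phi_{A,B}$ is surjective for generic $(A,B)\in\cV$. Lemma~\ref{lem:rigid} also asks for a positive definite pair in the kernel. We obtain both properties by perturbing a configuration with $A=B$.

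\begin{lemma}\label{lem:exist}
There are $(A,B)\in\cV$ and positive definite $P,Q\in\cD_s$ such that $\Phi_{A,B}$ is surjective and $\Phi_{A,B}(P,Q)=0$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the zero set of the smooth map
\[
\Psi:\cV\times\cD_s\times\cD_s\to\cS^d,\qquad\Psi(A,B,P,Q)=\Phi_{A,B}(P,Q).
\]
For $c\ge1$, let $\Sigma_c\subseteq\cV$ be the set where $\im\Phi_{A,B}$ has codimension $c$. The fibres of $\cI$ over $\Sigma_c$ have dimension $c$. If $\Sigma_c$ is nonempty, Lemma~\ref{lem:inc} thus gives $\dim\Sigma_c+c<\dim\cV$. The fibres of $\mathcal Z$ over $\Sigma_c$ are the kernels of the maps $\Phi_{A,B}$, of dimension $\sigma+c$. Hence the points of $\mathcal Z$ where $\Phi_{A,B}$ is not surjective form a semialgebraic set of dimension less than $\dim\cV+\sigma$.

It now suffices to find a point of $\mathcal Z$ with $P,Q\succ0$ at which $\Psi$ is a submersion. Near such a point $P$ and $Q$ remain positive definite, and $\mathcal Z$ is a manifold of dimension $\dim\cV+2m-\tau(d)=\dim\cV+\sigma$. Some nearby point then has $\Phi_{A,B}$ surjective.

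Choose $V_1,\ldots,V_n\in\St(d,N)$ so that their columns together span $\R^d$, and no column of $V_i$ is orthogonal to a column of $V_{i'}$ for $i\ne i'$. Each requirement asks that an analytic function on the connected manifold $\St(d,N)^n$ be nonzero. None of these functions vanishes identically (for the first, use $d\le nN$), so such a choice exists. Let $B=A=[V_1\ \cdots\ V_n]$. Let $Q=P$ be a diagonal matrix with distinct positive diagonal entries, and denote its diagonal blocks by $P_{ii}$. This gives a point of $\mathcal Z$.

Let $H\in\cS^d$ be orthogonal to the image of the differential of $\Psi$ at this point. Put $S_i=V_iP_{ii}V_i\tp$. For skew-symmetric $K$, moving only the block $V_i$ of $A$ along $\exp(\epsilon K)V_i$ gives the derivative $KS_i-S_iK$. Thus $\Tr\big(K(S_iH-HS_i)\big)=0$ for all such $K$, and so $H$ commutes with $S_i$. Each column of $V_i$ spans an eigenspace of $S_i$, and is therefore an eigenvector of $H$. Columns from different blocks are not orthogonal, so they have the same eigenvalue. Since $n\ge2$ and the columns span $\R^d$, the matrix $H$ is scalar. Finally, scaling $P$ gives the derivative $APA\tp$, which has positive trace. Hence $H=0$, and $\Psi$ is a submersion at this point.
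\end{proof}

Lemmas~\ref{lem:exist} and~\ref{lem:rigid} give $d(n,2s)\ge d$, and Lemma~\ref{lem:upper} gives the reverse inequality. Together with~\eqref{eq:m} and Lemma~\ref{lem:odd}, this proves our main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $t\ge1$. The least $d$ such that the completely bounded norm of every real $t$-tensor on $\R^n$ is attained by matrices in $O(d)$ is $n^{(t-1)/2}$ if $t$ is odd. If $t$ is even, it is the largest integer $d$ with
\[
\binom{d+1}{2}\le n^{t/2}+\frac{n^t-1}{n+1}.
\]
\end{theorem}

The inequality $\|T\|_{(d-1)}<\|T\|\cb$ compares two norms, so it survives scaling and small perturbations of $T$. For $t\ge2$, the tensors that need the full dimension $d(n,t)$ therefore form a nonempty open cone. In particular, some of them have integer entries.

\subsection{Comparison with the known bounds}\label{sec:compare}

Table~\ref{tab} collects the sizes and dimensions discussed above.

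\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & \cite{GL19} & this paper & lower bound\\ \hline
largest block, $t=2s+1$ & $n^{s+1}+n^s$ & $2n^s$ & $n^s-n^{s-1}$\\
scalar variables, $t=2s+1$ & $\Theta(n^{t+1})$ & $\le3n^t$ & $n^t$\\
dimension, $t=2s+1$ & $n^{s+1}+n^s$ & $n^s$ & equal\\ \hline
largest block, $t=2s$ & $2n^s$ & $2n^s$ & $n^s-n^{s-1}$\\
scalar variables, $t=2s$ & $\le3n^t$ & $\le3n^t$ & $n^t$\\
dimension, $t=2s$ & $2n^s$ & formula~\eqref{eq:main}, $\Theta(n^{s-1/2})$ & equal
\end{tabular}
\caption{Size of the semidefinite programs and dimension of attainment, for $s\ge1$. The lower bounds are those of Theorems~\ref{thm:lower} and~\ref{thm:main}.}
\label{tab}
\end{table}

One can also apply the Barvinok--Pataki bound~\cite{Bar95,Pat98} directly to the program of~\cite{GL19}, which has $m_{\lfloor t/2\rfloor}+m_{\lceil t/2\rceil}$ independent equations. For odd $t$ this gives a dimension of order $n^{t/2}$, which exceeds the true value by a factor of order $\sqrt n$. For even $t$ it gives $\tau(d)\le2m_{t/2}$, almost the bound of Lemma~\ref{lem:upper}. In that case the substance of Theorem~\ref{thm:main} is that the bound $\tau(d)\le 2m_{t/2}-1$ is attained for every $n$ and $t$, although the equations are highly structured and the objective is confined to the off-diagonal block.

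Two questions remain. Our extremal tensors of even order come from a dimension count, and we do not have an explicit family. Also, Theorem~\ref{thm:lower} determines the least possible size of the largest block only up to the factor $2n/(n-1)$.

\end{document}
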